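# Minimum clique cover above the LP bound in connected claw-free graphs with stability number at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonomo, Oriolo, Snels and Stauffer find a minimum clique cover of a claw-free perfect graph by solving a 2-SAT instance. We ask how the difficulty of the unweighted problem grows when perfection is dropped and a duality gap appears. For a connected claw-free graph with stability number at least three, we find a minimum clique cover in time $9^k|V(G)|^{O(1)}$, where $k$ is the difference between the integer and the fractional optimum. The same holds for all quasi-line graphs. This extends both the tractability of the perfect case and the fixed-parameter tractability of vertex cover above the LP bound. The hypotheses are needed: the problem is NP-hard for $k\le 1$ when the stability number is two, and for $k=0$ in $K_{1,4}$-free graphs. The proof reduces the problem to covering the edges of a graph by stars and triangles, and it includes a polynomial time algorithm for colouring prismatic graphs that contain a triangle.

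**Keywords:** clique cover, claw-free graphs, fixed-parameter tractability, triangle-free 2-matchings, prismatic graphs

## 1 Introduction

A *clique cover* of a graph $G$ is a family of cliques whose union is $V(G)$. We write $\theta(G)$ for the size of a minimum clique cover (MCC), $\alpha(G)$ for the stability number, and $\theta^*(G)$ for the common value of the following programs, where $K$ ranges over the cliques:

$$\max\Big\{\sum_{v}x_v:\ x(K)\le 1\ \ \forall K,\ x\ge0\Big\}\qquad \min\Big\{\sum_K y_K:\ \sum_{K\ni v}y_K\ge 1\ \ \forall v,\ y\ge 0\Big\}.$$

Thus $\alpha\le\theta^*\le\theta$. We call $\gamma(G)=\theta(G)-\theta^*(G)$ the *gap* of $G$. Perfect graphs have gap zero.

A graph is *claw-free* if it has no induced $K_{1,3}$, and *quasi-line* if every neighbourhood is the union of two cliques. Claw-free perfect graphs and line graphs are quasi-line, and quasi-line graphs are claw-free. Hsu and Nemhauser [15] solved the MCC problem for claw-free perfect graphs in polynomial time. Bonomo, Oriolo, Snels and Stauffer [3] reached $O(|V(G)|^3)$ by describing the covers of size $\alpha(G)$ with a 2-SAT formula. Their formula makes sense in every claw-free graph, and perfection only guarantees that it is satisfiable. What if it is not, but a few more cliques would suffice? That is, is the problem fixed-parameter tractable in $\theta-\alpha$, or even in the smaller parameter $\gamma$?

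One case has been studied intensively. In the line graph of a triangle-free graph $H$, clique covers correspond to vertex covers of $H$. Vertex cover above the matching number is fixed-parameter tractable by the Almost 2-SAT algorithm of Razgon and O'Sullivan [22]. Branching guided by the LP gave the base $4$ [9] and then $2.3146$ [17], above the LP bound, and Garg and Philip [12] treated a stronger bound still. For connected claw-free graphs with $\alpha\ge3$, Chudnovsky and Seymour [6] proved that $\theta\le2\alpha$, but we know of no earlier polynomial time test even for $\theta\le\alpha+1$. (Covering the *edges* of a graph by $\alpha+k$ cliques is a different problem, studied in [11].)

We show that an MCC can be found in time $9^{\gamma(G)}|V(G)|^{O(1)}$ in every claw-free graph whose components with stability number two, if any, are quasi-line (Theorem 8). The result concerns the unweighted problem. It widens the class of graphs, and does not improve the running times of [3] or [17] in their special cases.

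In Section 2 we reduce the problem to line graphs without increasing the gap, when $G$ is connected and $\alpha(G)\ge 4$. We use the decomposition of [14] and the idea of replacing strips by gadgets, which appears in [10] for stable sets and in [2] for clique covers of perfect graphs. In Section 3 we treat line graphs. The scheme is that of [9, 17], and the new ingredients are a persistence property that accommodates triangles and a rule that splits a vertex. In Section 4 we settle the case $\alpha=3$, state the main theorem, and show that its hypotheses are needed.

## 2 Clique covers in claw-free graphs

All graphs are simple, and we identify a set of vertices with the subgraph it induces.

### 2.1 When 2-SAT is enough

The first lemma is the argument of [3].

**Lemma 1.** *In a claw-free graph $G$, a clique cover of size $\alpha(G)$ can be found in polynomial time if there is one. Hence an MCC can be found in polynomial time if a cover of size at most $\alpha(G)+1$ is given.*

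*Proof.* Compute a maximum stable set $S$ [10]. We must assign each other vertex to a neighbour in $S$, so that non-adjacent vertices are assigned to different vertices. Each vertex has at most two choices, so this is a 2-SAT instance. ∎

A vertex is *simplicial* if its neighbourhood is a clique. A non-empty clique $K$ is *simplicial* if $N(k)\setminus K$ is a clique for every $k\in K$. The induction in the next proof comes from [4].

**Lemma 2.** *Given a connected claw-free graph $J$ with a simplicial clique $K$, any induced subgraph $X$ with $\alpha(X)\le2$ can be covered by at most three cliques in polynomial time.*

*Proof.* If $X$ is disconnected, it consists of two cliques. So let $X$ be connected. We first find a simplicial clique of $X$. If $X$ meets $K$, take $K\cap X$. Otherwise let $J'$ be the component of $J-K$ containing $X$, and let $k\in K$ have a neighbour in $J'$. The clique $K'=N(k)\setminus K$ is simplicial in $J'$: two non-adjacent neighbours of $k'\in K'$ in $J'-K'$ would form a claw with $k'$ and $k$. Continue with $J'$ and $K'$.

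Now let $Q$ be a simplicial clique of $X$ and let $q\in Q$. Then $Q$, $N_X(q)\setminus Q$ and $X\setminus N[q]$ are cliques. ∎

**Lemma 3.** *Let $J$ be a connected claw-free graph that has at most 13 vertices, or is a proper circular-arc graph, or has a simplicial vertex and $\alpha(J)\le3$. Then an MCC of any induced subgraph $X$ of $J$ can be found in polynomial time.*

*Proof.* The first case is trivial, and the second is due to Gavril [13]. In the third, let $z$ be simplicial, so that $\{z\}$ is a simplicial clique. If $\alpha(X)=1$ there is nothing to do, and if $\alpha(X)=2$ we use Lemmas 2 and 1. Let $\alpha(X)=3$. As $\alpha(J-N[z])\le2$, Lemma 2 and the clique $N[z]$ give a cover of $J$ by four cliques, so Lemma 1 applies to $X$. ∎

### 2.2 Twins and W-joins

Two vertices are *twins* if they have the same closed neighbourhood. A vertex outside a set is *mixed* on it if it has both a neighbour and a non-neighbour there. A *W-join* is a pair of disjoint cliques $A,B$ with both an edge and a non-edge between them, such that no vertex outside $A\cup B$ is mixed on $A$ or on $B$. A graph with no twins and no W-joins is *reduced*.

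**Lemma 4.** *Given a connected claw-free graph $G$, we can find in polynomial time a reduced induced subgraph $G'$ with the same $\alpha$, $\theta$ and $\theta^*$, whose clique covers lift to covers of $G$ of the same size. If $G'$ is disconnected, or $G$ has a simplicial vertex, then every component of $G'$ has a simplicial vertex.*

*Proof.* In a W-join, one side, say $B$, contains a pair $\{b,b'\}$ on which some vertex is mixed. Start from $(\emptyset,\{b,b'\})$, and repeatedly add to either set the outside vertices that are mixed on the other. This process stays inside $(A,B)$ and ends in a W-join. So we can find a W-join by trying all pairs.

It suffices to check the statement for one reduction step and iterate on the components. Deleting one of two twins clearly works. Given a W-join, choose non-adjacent $a\in A$ and $b\in B$, and let $G'$ arise by deleting the rest of $A\cup B$. In a stable set of $G$, vertices of $A$ and $B$ can be replaced by $a$ and $b$. A clique of $G'$ contains at most one of $a,b$, and we can enlarge it by $A$ or $B$ accordingly. So the three parameters are preserved.

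A simplicial vertex of $G$ that survives remains simplicial. If one lies in $A$ (or $B$), then $a$ (or $b$) is simplicial in $G'$. Finally, every component of $G'$ contains $a$ or $b$. If there are two components, then $a$ and $b$ have no common neighbour in $G'$. Take an edge $a'b'$ of $G$ with $a'\in A$ and $b'\in B$. Two non-adjacent neighbours of $a$ in $G'$ would form a claw with $a'$ and $b'$. So $a$ is simplicial in $G'$, and likewise $b$. ∎

### 2.3 Replacing strips by paths

A *strip-structure* of $G$ consists of a set of *hubs* and a partition of $V(G)$ into non-empty *strips*. Each strip $X$ has one or two hubs, and for each such hub $u$ an *end* $X_u\subseteq X$. The union $C_u$ of all ends at $u$ is a clique, and vertices of different strips are adjacent only if they lie in a common $C_u$.

A *spot* is a one-vertex strip with two hubs, equal to both its ends. A *stripe* is a strip with disjoint ends for which the following graph $J_X$ is claw-free: add to $X$, for each end, a new vertex whose neighbourhood is that end. The new vertices are simplicial.

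We use [14, Theorem 6.8], specialized to reduced graphs (see also [19, Theorem 4]).

**Theorem 1 ([14]).** *Let $G$ be a connected reduced claw-free graph with $\alpha(G)\ge4$. Then $G$ has at most 13 vertices, or is a proper circular-arc graph, or has a strip-structure of spots and stripes in which every $J_X$ is connected and satisfies one of the following:*

- *$|V(J_X)|\le13$;*
- *$\alpha(J_X)\le3$;*
- *$J_X$ is a proper circular-arc graph, and a proper interval graph if $X$ has two hubs.*

*The cases can be distinguished, and the strip-structure found, in polynomial time.*

A *piece* of a graph $H$ is a star $\delta(v)$, with a specified centre $v$, or the edge set of a triangle. The cliques of the line graph $L(H)$ are the subsets of pieces. A *half cover* is a pair $(\mathcal K,R)$, where $\mathcal K$ is a family of pieces, $R\subseteq V(H)$, and every edge not covered by $\mathcal K$ has both endpoints in $R$. Its cost is $|\mathcal K|+|R|/2$, and it is a *cover* if $R=\emptyset$. Let $\rho(H)=\theta(L(H))$ be the least cost of a cover, and $\rho^*(H)$ that of a half cover.

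Given a strip-structure as in Theorem 1, we build a graph $H$. Give each stripe with one hub a second, private hub with an empty end. The hubs are vertices of $H$, and a spot with hubs $u,v$ becomes the edge $uv$. No two spots have the same hubs, as they would be twins.

Let $X$ be a stripe with hubs $u,v$. For $a,b\in\{0,1\}$, obtain $X(a,b)$ from $X$ by deleting $X_u$ if $a=1$ and $X_v$ if $b=1$. Put $f(a,b)=\theta(X(a,b))$. Lemma 3 provides these values and the corresponding covers.

If there is a spot $e$ with hubs $u,v$, we also need an MCC of $X+e$. This is trivial if $|V(J_X)|\le 13$. If $\alpha(J_X)\le3$, then $X(1,1)$ is a clique, so $X+e$ is covered by three cliques. If $J_X$ is a proper interval graph, then $X$ is perfect, so $X+e$ is covered by $\alpha(X)+1$ cliques. In both cases either $X+e$ is a clique or Lemma 1 applies.

Deleting a clique lowers $\theta$ by at most one. Hence
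$$d=\big(f(0,0)-f(1,1),\ f(1,0)-f(1,1),\ f(0,1)-f(1,1)\big)$$
takes one of six values. We add to $H$ the *gadget* in the table, whose vertices other than $u,v$ are new and called *inner*, and we define a number $c_X$.

| $d$ | gadget | $c_X$ |
|---|---|---|
| $(0,0,0)$ | no edge | $f(1,1)$ |
| $(1,0,1)$ | a pendant edge at $u$ | $f(1,1)$ |
| $(1,1,0)$ | a pendant edge at $v$ | $f(1,1)$ |
| $(2,1,1)$ | pendant edges at $u$ and $v$ | $f(1,1)$ |
| $(1,0,0)$ | a $u$–$v$ path of length 3 | $f(1,1)-1$ |
| $(1,1,1)$, $e$ exists and $\theta(X+e)>f(0,0)$ | a $u$–$v$ path of length 4 | $f(1,1)-1$ |
| $(1,1,1)$, otherwise | a $u$–$v$ path of length 2 | $f(1,1)$ |

Inspection of the seven rows shows:

> (∗) Among the vertex covers of the gadget whose incidence vector is $(a,b)$ on $(u,v)$, the least number of inner vertices is $f(a,b)-c_X$.

Also $c_X\ge0$. Indeed, $f(1,1)=0$ means $X=X_u\cup X_v$. In the fifth row this would make $X$ empty, and in the sixth it would make $X+e$ a clique. Put $c=\sum_Xc_X$. Note that every triangle of $H$ consists of three spots, or of a spot and a gadget from the last row.

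**Lemma 5.** *We have $\theta(G)=\rho(H)+c$ and $\theta^*(G)\le\rho^*(H)+c$. A minimum cover of $H$ yields an MCC of $G$ in polynomial time.*

*Proof.* *From $H$ to $G$.* Let $(\mathcal K,R)$ be a half cover. Set $y_w=1$ if $\delta(w)\in\mathcal K$, set $y_w=\frac12$ for the other vertices of $R$, and set $y_w=0$ elsewhere. In $G$, give weight $y_u$ to each $C_u$, and weight 1 to each triangle of spots in $\mathcal K$. Now consider a stripe $X$.

If $\mathcal K$ contains a triangle made of its gadget and a spot $e$, give weight 1 to the cliques of an MCC of $X+e$. There are $f(0,0)=c_X+1$ of them.

Otherwise $y$ is a fractional vertex cover of the gadget, which is bipartite. Round $y$ up on one side and down on the other, and then the other way. This gives vertex covers $y^1,y^2$ with average $y$. For $i=1,2$, add weight $\frac12$ to the cliques of an MCC of $X(y^i_u,y^i_v)$. By (∗), this costs at most $c_X$ plus the $y$-weight of the inner vertices. It covers $X(1,1)$ fully, and covers $X_u$ and $X_v$ with weight at least $1-y_u$ and $1-y_v$.

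Altogether we obtain a fractional clique cover of weight at most $|\mathcal K|+|R|/2+c$. It is integral if $R=\emptyset$.

*From $G$ to $H$.* We claim that every clique $K$ of $G$ is of one of four kinds:

1. $K\subseteq C_u$ for a hub $u$;
2. $K$ is a triangle of spots;
3. $K\subseteq X$ for a stripe $X$;
4. $e\in K\subseteq\{e\}\cup X_u\cup X_v$, for a spot $e$ and a stripe $X$ with the same hubs $u,v$.

Suppose $K$ is not of kind 1 or 3. Then $K$ meets two strips, so each of its vertices lies in an end. If all are spots, they are pairwise incident edges of $H$ with no common endpoint, and $K$ is of kind 2. Otherwise some $x\in K$ lies in an end $X_u$ of a stripe. Some $x'\in K$ lies outside $C_u$, and since it is adjacent to $x$, it lies in the other end $X_v$. A vertex of $K\setminus X$ then lies in $C_u\cap C_v$, so $K$ is of kind 4.

Assign each clique of an MCC to one hub, triangle or stripe accordingly. In $H$, take the stars at the set $Y$ of hubs that received a clique, and the triangles that received one. Suppose a stripe $X$ received $n_X$ cliques. It remains to cover, with at most $n_X-c_X$ pieces, the rest of its gadget and any spot $e$ in these cliques.

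Let $(a,b)$ be the incidence vector of $Y$ on $(u,v)$. The $n_X$ cliques cover $X(a,b)$, so $n_X\ge f(a,b)$. Thus (∗) suffices unless $a=b=0$ and one of the cliques is of kind 4. In that case $n_X\ge\theta(X+e)$. Also $n_X\ge f(1,1)+1$, as that clique misses $X(1,1)$.

If $n_X\ge f(a',b')+a'+b'$ for some $(a',b')\ne(0,0)$, take the stars at the hubs selected by $(a',b')$, which cover $e$, and apply (∗). Otherwise $n_X=f(1,1)+1$ and
$$n_X\le f(1,0),\,f(0,1)\le f(0,0)\le\theta(X+e)\le n_X .$$
So we are in the last row of the table, and $n_X-c_X=1$. The gadget and $e$ form a triangle, which we take. ∎

We collect the results of this section.

**Theorem 2.** *Let $G$ be a claw-free graph in which every component has $\alpha\ge4$ or a simplicial vertex. In polynomial time we can find a graph $H$ and an integer $c\ge0$ satisfying the conclusions of Lemma 5. In particular, $\rho(H)-\rho^*(H)\le\gamma(G)$.*

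*Proof.* By Lemma 4 we may assume that $G$ is reduced, as the hypothesis is preserved. By Theorem 1, each component falls under Lemma 3 or Lemma 5. In the first case add its clique cover number to $c$. In the second, add its graph to $H$ and its constant to $c$. ∎

## 3 Covering edges by stars and triangles

We discard isolated vertices throughout, and write $H\setminus K$ for $H$ without the edges of the piece $K$.

A *triangle-free 2-matching* is a map $m:E(H)\to\{0,1,2\}$ with $m(\delta(v))\le2$ for all $v$, whose support contains no triangle. A *triangle cluster* is a single vertex or a connected graph whose blocks are triangles. The next formula is due to Cornuéjols and Pulleyblank (see also [1, Theorem 2]).

**Theorem 3 ([8]).** *The maximum of $m(E(H))$ over triangle-free 2-matchings equals the minimum of $|V(H)|+|U|-\mathrm{cl}(H-U)$ over $U\subseteq V(H)$, where $\mathrm{cl}$ counts the components that are triangle clusters.*

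Take optimal $m$ and $U$. Then $m/2$ satisfies the clique inequalities of $L(H)$. The stars at $U$, the triangles of the clusters, and the set $R$ of vertices in the other components form a half cover. Since a cluster with $s$ triangles has $2s+1$ vertices, its cost is $m(E(H))/2$. Every half cover is a fractional clique cover of $L(H)$, with weight $\frac12$ on the stars at $R$. Hence
$$\rho^*(H)=\theta^*(L(H)),$$
and this number can be computed by a linear program of polynomial size.

### 3.1 A persistence property

Every piece $K$ satisfies $\rho^*(H\setminus K)\ge\rho^*(H)-1$. Call $K$ *cheap* if equality holds. For triangle-free $H$, the next lemma is the persistence theorem of Nemhauser and Trotter [20].

**Lemma 6.** *If $K$ is cheap, then $\rho(H)=\rho(H\setminus K)+1$.*

*Proof.* Adding $K$ to an optimal half cover of $H\setminus K$ gives an optimal half cover $(\mathcal K,R)$ of $H$ with $K\in\mathcal K$. Let $x$ be optimal for the maximization program of $L(H)$. Let $E_0$ be the set of edges not covered by $\mathcal K$, and $E_1$ the set of edges $e$ covered by $\mathcal K$ with $x_e>0$.

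By complementary slackness, every edge of $E_1$ is covered with weight exactly one. So it lies in just one member of $\mathcal K$ and has no endpoint in $R$. Moreover, $x(K')=1$ for all $K'\in\mathcal K$. Hence $x(E_1)=|\mathcal K|$.

Let $\mathcal C$ be a minimum cover, and let $\mathcal C_0$ consist of its pieces that meet $E_0$. Such a piece is a star centred in $R$ or a triangle with at least two vertices in $R$, so it misses $E_1$. Therefore $\mathcal C\setminus\mathcal C_0$ covers $E_1$, and $|\mathcal C\setminus\mathcal C_0|\ge x(E_1)=|\mathcal K|$. Thus $\mathcal K\cup\mathcal C_0$ is a minimum cover, and it contains $K$. ∎

### 3.2 When no piece is cheap

Assume that $H$ has an edge and no cheap piece. As $\rho^*$ is a multiple of $\frac12$,
$$\rho^*(H\setminus K)\ge\rho^*(H)-\tfrac12\quad\text{for every piece }K. \tag{1}$$
Pieces of optimal half covers are cheap, so we also have $\rho^*(H)=|V(H)|/2$.

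For vertex cover one would now branch on the two endpoints of an edge. Here the edge may instead be covered by any of many triangles. We treat all of them in one branch.

Let $uv$ be an edge such that $v$ has a neighbour outside $N[u]$. Obtain $H_{uv}$ by splitting $v$ into two vertices. One keeps the edges from $v$ to $N[u]$, and the other keeps the remaining edges at $v$. Neither is isolated. Every piece of $H_{uv}$ is contained in a piece of $H$, so covers of $H_{uv}$ give covers of $H$.

**Lemma 7.** $\rho^*(H_{uv})\ge\rho^*(H)+\frac12$.

*Proof.* Let $(\mathcal K,R)$ be an optimal half cover of $H_{uv}$. If $\mathcal K=\emptyset$, its cost is $(|V(H)|+1)/2$. Otherwise take $K'\in\mathcal K$ and a piece $K\supseteq K'$ of $H$. Dropping $K'$ yields a half cover of $H\setminus K$, so $\rho^*(H_{uv})\ge\rho^*(H\setminus K)+1$. Now apply (1). ∎

**Lemma 8.** *For an edge $uv$ as above,*
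$$\rho(H)=\min\{\rho(H\setminus\delta(u))+1,\ \rho(H\setminus\delta(v))+1,\ \rho(H_{uv})\}.$$
*If there is no such edge, then $\rho(H)=\rho(H\setminus\delta(v))+1$ for every vertex $v$.*

*Proof.* We first prove an exchange property. *If a minimum cover $\mathcal C$ contains a triangle $vxy$, and $u\ne y$ is adjacent to $v$ and $x$, then some minimum cover contains $\delta(u)$ or $\delta(v)$.*

Suppose $\mathcal C$ contains neither star. If $\delta(x)\in\mathcal C$, replace $vxy$ by $\delta(v)$. Otherwise $uv$ and $ux$ are covered by triangles $T_1,T_2\in\mathcal C$, both different from $vxy$. If $T_1=T_2$, replace it and $vxy$ by $\delta(v)$ and $\delta(x)$. If $T_1\ne T_2$, each of the three triangles has at least two vertices in $\{u,v,x\}$, and we replace them by the stars at $u,v,x$.

In the displayed formula, "$\le$" is clear, and so is equality if some minimum cover contains $\delta(u)$ or $\delta(v)$. If none does, the exchange property shows that a minimum cover has no triangle $vxy$ with $x\in N[u]$ and $y\notin N[u]$. It is then a cover of $H_{uv}$.

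If there is no suitable edge, every component is complete. Each has at least four vertices, since a smaller one would be a cheap piece. By the exchange property, some minimum cover contains a star of any given component. By symmetry we may prescribe its centre. ∎

**Theorem 4.** *A minimum cover of any graph $H$ can be found in time $9^{\rho(H)-\rho^*(H)}|V(H)|^{O(1)}$.*

*Proof.* To look for a cover of size at most $t$, put $\mu=t-\rho^*(H)$. Fail if $\mu<0$. Otherwise succeed if $H$ has no edge. If a piece $K$ is cheap, pass to $(H\setminus K,t-1)$, which is correct by Lemma 6 and leaves $\mu$ unchanged. If none is, branch as in Lemma 8.

There are at most three branches. By (1) and Lemma 7, each lowers $\mu$ by at least $\frac12$. No step creates edges, and removing a cheap piece deletes some. So the search tree has at most $3^{2\mu+1}$ leaves and depth at most $|E(H)|+2\mu+1$. We try $t=0,1,\dots$ until we succeed. ∎

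Together with Theorem 2, this gives the following.

**Corollary 1.** *If every component of a claw-free graph $G$ has $\alpha\ge4$ or a simplicial vertex, an MCC of $G$ can be found in time $9^{\gamma(G)}|V(G)|^{O(1)}$.*

## 4 Stability number three

A graph is *prismatic* if, for every triangle, each vertex outside it has exactly one neighbour in it. The complement of a prismatic graph with a triangle is claw-free and has $\alpha=3$. These complements are the main case left, so we have to colour prismatic graphs. (Covering prismatic graphs by cliques, the complementary problem, is studied in [21].)

### 4.1 Colouring prismatic graphs with a triangle

Let $F$ be prismatic and contain a triangle. Here a triangle is a set of vertices. Every edge lies in at most one triangle, so every neighbourhood induces a graph of maximum degree at most one. Two disjoint triangles are joined by a perfect matching.

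**Lemma 9.** *If a vertex $a$ lies in all triangles, or in at least eight, then $F-N[a]$ is bipartite. Hence $F$ is 4-colourable.*

*Proof.* Let $F'=F-N[a]$. For a triangle $axx'$, each vertex of $F'$ is adjacent to exactly one of $x,x'$. So every odd closed walk in $F'$ has an edge that forms a triangle with $x$ or $x'$.

Suppose $F'$ has an odd cycle $C$. Then some edge $yz$ of $C$ lies in a triangle $xyz$ that avoids $a$. Thus $a$ must lie in at least eight triangles. Different triangles at $a$ give different edges, so odd closed walks in $F'$ have length at least eight.

Every vertex of $C$ is adjacent to $x$, $y$ or $z$, and no three consecutive ones are adjacent to $x$. Hence every vertex of $C$ is within distance three of $y$ in $F'$. Some edge of $C$ has both endpoints at the same distance from $y$. This gives an odd closed walk of length at most seven, a contradiction.

Finally, use two colours on $F'+a$ and two on $N(a)$. ∎

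**Lemma 10.** *Let $T,T'$ be triangles, and let $Y$ be the union of all triangles meeting $T$. If no triangle meets both $Y$ and $T'$, then a 4-colouring of $F$ can be found in polynomial time.*

*Proof.* Write $T=\{a_1,a_2,a_3\}$ and $T'=\{b_1,b_2,b_3\}$, with $a_i$ adjacent to $b_i$. For $w\notin T$ let $a_{i(w)}$ be its neighbour in $T$, and for $w\notin T'$ let $b_{j(w)}$ be its neighbour in $T'$. The definition of $Y$ and the hypothesis give:

- (a) adjacent vertices outside $T$ with the same $i$ both lie in $Y$;
- (b) adjacent vertices outside $T'$, at least one of them in $Y$, have different $j$;
- (c) $i(w)\ne j(w)$ for $w\notin T\cup T'$.

In particular, $j$ takes all three values on every triangle meeting $T$.

Suppose first that some vertex of $T$, say $a_3$, lies in no other triangle. Give $a_i$ colour $i+1$ modulo 3. Give colour 4 to the vertices of $Y\setminus T$ with $j=3$, which form a stable set by (b). Give every other vertex $w$ colour $i(w)$. An edge outside $T$ whose endpoints have the same $i$ forms a triangle with $a_1$ or $a_2$, so one endpoint has colour 4. The colouring is therefore proper.

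Now suppose each $a_i$ lies in another triangle. We claim that $i(w)=j(v)$ whenever $v\in Y$ and $w\notin Y$ are adjacent. This is clear for $v\in T$. Otherwise, by (a) and symmetry, let $i(w)=1$ and $i(v)=2$. By (c) we only have to exclude $j(v)=3$. In that case $w\notin T'$, and $j(w)=2$ by (b) and (c).

Take triangles $a_1pp'$, $a_2qv$ and $a_3rr'$ other than $T$, labelled so that
$$j(p)=j(r')=2,\qquad j(p')=3,\qquad j(q)=j(r)=1.$$
By (b), the neighbour of $w$ in $a_3rr'$ is $r$, and so is that of $p$. Similarly, the neighbour of $v$ in $a_1pp'$ is $p$, and the neighbour of $r$ in $a_2qv$ is $v$. So $vr$ lies in the two triangles $vrw$ and $vrp$, a contradiction.

Colour each $v\in Y$ with $j(v)+1$ modulo 3, and each $w\notin Y$ with $i(w)$. This is proper by (a), (b) and the claim. ∎

Let $W$ be the union of all triangles. For $u\notin W$, the set $O(u)=N(u)\cap W$ is stable and contains exactly one vertex of each triangle. Adjacent vertices outside $W$ have disjoint such sets.

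Given a proper 4-colouring of $W$ with classes $W_1,\dots,W_4$, put $V_i=\{u\notin W: O(u)=W_i\}$. Each $V_i$ is stable. If $O(u)\subseteq W_i$, then $O(u)=W_i$, because every vertex of $W_i$ lies in a triangle. So every vertex outside $W$ and the sets $V_i$ sees at least two colours in $W$.

**Lemma 11.** *Suppose no vertex lies in all triangles. If a 4-colouring of $W$ extends to $F$, then it has an extension that is constant on each $V_i$.*

*Proof.* Let $I=\{i:V_i\neq\emptyset\}$ and take $i\in I$. Every triangle consists of an *apex* in $W_i$ and a *base* edge outside $W_i$, and the bases cover $W\setminus W_i$. If two triangles have different apexes, their bases meet or, by the perfect matching, are joined by an edge. At least two apexes occur, so $W\setminus W_i$ is connected. Let $\mathcal P_i$ consist of the two sides of its unique bipartition if it is bipartite, and be empty otherwise.

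Call $u\notin W$ *$i$-free* if $O(u)\cap W_i=\emptyset$ and $O(u)\notin\mathcal P_i$. Two disjoint stable subsets of $W\setminus W_i$ that both meet every triangle must be the two members of $\mathcal P_i$. This has two consequences:

- Every neighbour outside $W$ of an $i$-free vertex has a neighbour in $W_i$. So in any extension, an $i$-free vertex can be recoloured $i$.
- No vertex $u$ is both $i$-free and $l$-free for distinct $i,l\in I$: consider $O(u)$ and $W_l$.

Take an extension, and for each $i\in I$ recolour the $i$-free vertices with $i$. Freeness depends only on $O(u)$. So each set $V_i$ either is now monochromatic, or contains no free vertex. Uncolour the sets that contain no free vertex. We colour them again one at a time, each with a single colour.

A neighbour $u$ of $V_i$ lies in $W_i$, or is $i$-free, or has $O(u)\in\mathcal P_i$. In the first two cases it has colour $i$. For each $P\in\mathcal P_i$, the vertices with $O(u)=P$ show at most one colour other than $i$. Indeed, if $P=W_l$ they form $V_l$, which is monochromatic or uncoloured. Otherwise $P$ excludes two colours, both different from $i$. So the neighbours of $V_i$ show at most three colours, and a fourth is available. ∎

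**Theorem 5.** *A prismatic graph that contains a triangle can be optimally coloured in polynomial time.*

*Proof.* Lemma 1, applied to the complement, finds a 3-colouring if one exists. So we are done if Lemma 9 or Lemma 10 applies. Otherwise each triangle meets at most 18 others, and the intersection graph of the triangles has diameter at most three. So there are fewer than $19^3$ triangles, and $|W|$ is bounded by a constant.

If $W=V(F)$, use exhaustive search. Otherwise take $v\notin W$ and a triangle $abc$ with $v$ adjacent to $a$. The set $N(v)$ is stable and meets every triangle, so $N(b)\setminus N(v)$ and $N(c)\setminus N(v)$ are stable. With two colours for $N(a)$, this gives a 5-colouring.

It remains to look for a 4-colouring. By Lemma 11 it suffices to try every colouring of $W$ and every choice of one colour for each $V_i$. This is a constant number of cases. In each, every remaining vertex has at most two available colours, so we solve a 2-SAT instance. ∎

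### 4.2 Back to minimum clique cover

We need the global structure theorem of Chudnovsky and Seymour, again specialized to reduced graphs.

**Theorem 6 ([5]).** *A connected reduced claw-free graph is the union of three cliques, or has at most 12 vertices, or is a proper circular-arc graph, or is the complement of a prismatic graph, or has a strip-structure of spots and stripes with at least two strips.*

**Theorem 7.** *An MCC of a connected claw-free graph $G$ with $\alpha(G)=3$ can be found in polynomial time.*

*Proof.* By Lemmas 4 and 3, we may assume that $G$ is reduced and still connected. The first four outcomes of Theorem 6 can be recognized in polynomial time, and are handled by Lemma 1, Lemma 3 and Theorem 5.

In the last outcome, some $C_u$ is non-empty, and it is a simplicial clique. Indeed, the other neighbours of a spot in $C_u$ lie in a clique $C_v$, and those of a vertex of a stripe $X$ form a clique because $J_X$ is claw-free. We can therefore find a simplicial clique $K$ with the polynomial time algorithm of [7]. For $k\in K$, the set $N[k]$ is covered by two cliques, and $G-N[k]$ by three (Lemma 2). So $\theta(G)\le5$.

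Obtain $G^+$ by adding a vertex $z$ complete to $K$ and a vertex $z'$ adjacent only to $z$. Then $G^+$ is connected and claw-free, and $z'$ is simplicial. Also $\theta(G^+)=\theta(G)+1\le 6$ and $\alpha(G^+)=4$, so $\gamma(G^+)\le2$. Corollary 1 gives an MCC of $G^+$ in polynomial time. Discard the clique containing $z'$, and restrict the others to $G$. ∎

We can now answer the question from the introduction.

**Theorem 8.** *Let $G$ be a claw-free graph in which every component with stability number two is quasi-line. Then an MCC of $G$ can be found in time $9^{\theta(G)-\theta^*(G)}|V(G)|^{O(1)}$. In particular, this holds for connected claw-free graphs with $\alpha\ge3$ and for all quasi-line graphs.*

*Proof.* The gap is non-negative and additive over components, so let $G$ be connected. If $\alpha=1$, it is a clique. If $\alpha=2$, then for any vertex $v$ the set $N[v]$ is covered by two cliques and $G-N[v]$ is a clique, so Lemma 1 applies. If $\alpha=3$ use Theorem 7, and if $\alpha\ge4$ use Corollary 1. ∎

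The same reductions give a kernel for the standard parameter.

**Corollary 2.** *For $G$ as in Theorem 8 and an integer $t$, we can in polynomial time either decide whether $\theta(G)\le t$, or reduce this question to whether $\theta(L(H))\le t'$, where $t'\le t$ and $|V(H)|\le2t$.*

*Proof.* Solve the components with $\alpha\le3$, apply Theorem 2 to the others, and remove cheap pieces while possible. Let $t'$ be the remaining budget. Now $\rho^*(H)=|V(H)|/2$, so the answer is no if $|V(H)|>2t'$. ∎

Finally, standard reductions show the limits of Theorem 8.

**Proposition 1.** *Unless P = NP, an MCC cannot be found in polynomial time in either of the following classes:*

1. *connected claw-free graphs with $\alpha=2$ and $\gamma\le1$;*
2. *connected $K_{1,4}$-free graphs with $\alpha\ge3$ and $\gamma=0$.*

*Under the Exponential Time Hypothesis, the factor $9^{\gamma}$ cannot be replaced by $2^{o(\gamma)}$, even for line graphs.*

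*Proof.* For 1, deciding whether a triangle-free graph is 3-colourable is NP-complete [18]. The complement of a non-bipartite instance is connected, claw-free and has $\alpha=2$. For a yes-instance it has $\gamma\le1$.

For 2, take a CNF formula with at most three literals per clause. Give each occurrence its own variable, and tie the copies of each original variable by a cycle of at least three implications. Now two clauses share at most one variable. Create a vertex for each of the $n$ variables and for each clause. For each literal, form a clique on its variable and the clauses containing that literal.

Every vertex lies in at most three of these cliques, so the graph is $K_{1,4}$-free. The variables form a stable set, and clauses containing opposite literals are non-adjacent. Hence $n$ cliques cover the graph exactly when the formula is satisfiable, and then $\gamma=0$. The components can be treated separately, and each contains at least three variables.

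For the last claim, subdivide twice every edge of a graph with $n$ vertices and $m$ edges. The result $H$ is triangle-free, has a matching of size $m$, and has vertex cover number larger by exactly $m$. So $\gamma(L(H))\le n$, and we could solve vertex cover in time $2^{o(n)}$, contrary to [16]. ∎

We leave open whether the weighted problem is fixed-parameter tractable in its gap on quasi-line graphs.
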